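# A Density Threshold for the Convergence of Assembly Projection from Every Stimulus

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadimitriou and Vempala showed that, at high plasticity, a fixed stimulus firing repeatedly into a random brain area creates an assembly with high probability. We determine how much of this conclusion holds for all stimuli at once. We work in their model without homeostasis, with fixed plasticity $\beta>0$, cap size $k=n^{\kappa+o(1)}$ for a fixed $0<\kappa<1$, and edge probability $p$ such that $kp/\ln n\to\infty$.

Their bound on the support of the assembly extends to every stimulus. Convergence to a fixed set has a threshold, which we locate up to a constant factor:
$$kp\asymp\exp\sqrt{2\ln(1+\beta)\,\ln k}.$$
Above it, with high probability, every stimulus converges in $O(\sqrt{\ln k})$ steps. Below it, with high probability, some stimulus never converges and never even becomes periodic. We also prove that on any graph, at any positive plasticity, projection is eventually periodic if every neuron has a synapse from the stimulus. These results address the questions of Papadimitriou and Vempala on the possible limits of projection and on deterministic conditions for it to succeed.

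## 1 Introduction

A brain is wired once, and the same wiring must then serve every stimulus that arrives. The theory of assemblies [1] takes these events in the opposite order: a stimulus is fixed, and then the synapses are drawn at random. The stimulus, a set of $k$ neurons, fires repeatedly into an area of $n$ neurons. At each step the $k$ neurons with the largest input fire, and the synapses that helped them are multiplied by $1+\beta$. This operation is called *projection*.

At high plasticity, Theorem 4 of [1] bounds the number of neurons that ever fire by $k+O(\ln n/(p\beta^2))$, and the firing set settles on a fixed assembly. Can these guarantees be strengthened to hold for all $\binom nk$ stimuli in one random brain? This is what one needs in order to project a set that depends on the wiring in an unknown way. It is also what any deterministic condition on the graph, of the kind sought in Question 4 of [1], would have to deliver if it is to work whatever the stimulus.

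**The threshold.** Fix $\beta>0$ and $0<\kappa<1$. Let $k=n^{\kappa+o(1)}$, and suppose that $d=kp$ grows faster than $\ln n$. This is well inside the high plasticity regime, and a fixed stimulus converges in a single step. Define
$$d^*=\exp\sqrt{2\ln(1+\beta)\,\ln k}.$$
This quantity is larger than every power of $\ln n$ and smaller than every power of $n$. There are constants $C,c>0$, depending on $\beta$ and $\kappa$, for which the following hold with high probability.

- Every stimulus has support $k+O(\ln n/p)$, and a core of $k-O(\ln n/p)$ neurons that always fire (Theorem 3).
- If $d\ge Cd^*$, every stimulus converges to a fixed set (Theorem 4).
- If $d\le cd^*$, some stimulus never converges (Theorem 5).

The first two statements use only two deterministic conditions on edge counts. By the third, in the range $\ln n\ll d\le cd^*$ convergence for all stimuli follows from no property that the random graph typically has. This includes expansion and regularity of degrees and co-degrees.

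The form of $d^*$ comes from a race. At step $t$ all weights are at most $(1+\beta)^t$. Moving a neuron into or out of the cap therefore takes about $d/(1+\beta)^t$ synapses from neurons that have just moved, and the number of moving neurons shrinks by roughly this factor. The shrinking stops when a single synapse reaches weight $d$. By then the total shrinkage is about $\exp(\ln^2 d/(2\ln(1+\beta)))$, which equals $k$ at $d=d^*$.

**Limits.** Question 2 of [1] asks whether the limit of projection is a pattern of finite length. We show that it is, on every graph and for every $\beta>0$, provided each neuron that keeps firing has a synapse from the stimulus (Theorem 2). For a fixed stimulus this proviso holds with high probability once $kp-\ln n\to\infty$.

The proviso cannot be dropped. Our bad stimulus trains a circuit of constant size that receives no synapses from the stimulus or the core, and then leaves it running. The circuit can follow any given counter machine, with $c$ depending on the machine. In particular, firing frequencies need not exist.

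### Related work

Convergence of projection is analyzed in [1, 2, 3] for a fixed stimulus, and in [4] for stimuli sampled from a fixed class. In each case the stimuli are independent of the graph. We know of no earlier bound that is uniform over stimuli, and no earlier proof of eventual periodicity with plasticity. Reid and Vempala [5] study the cap process without plasticity on geometric graphs.

The simulations of Turing machines in [1, 3, 6] use several areas, together with a control program or interneurons. We use computation only as a means of preventing convergence. That a finite network with unbounded precision can be universal is known from [7]. Our encoding of a counter machine [8] by "select the extreme coordinate, then add a fixed vector" follows the idea of the Waterfall Model [9]. The contrast between random and chosen seeds in a random graph also appears in bootstrap percolation [10]. The edge counts and the second moment argument below are standard [11].

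## 2 Model

There is a sensory area $S$ and a target area $V$, each with $n$ neurons. Each pair $(u,v)\in(S\cup V)\times V$ with $u\ne v$ is a synapse independently with probability $p$. We write $e(U,v)$ and $e(U,U')$ for the number of synapses from $U$ to $v$ and to $U'$.

A *stimulus* is a set $X\subseteq S$ of size $k$. All weights start at 1, and $A_0=\emptyset$. At step $t\ge1$:

1. The input $I_t(v)$ is the total weight of the synapses from $X\cup A_{t-1}$ to $v$.
2. The *cap* $A_t$ consists of the $k$ neurons of $V$ with the largest inputs. Ties are broken by a fixed ordering of $V$.
3. Every synapse from $X\cup A_{t-1}$ to $A_t$ is multiplied by $\gamma=1+\beta$.

As in Section 4 of [1], weights are never renormalized. The projection *converges* if $A_t$ is eventually constant. For this it suffices that $A_{t+1}=A_t$ once, because from then on the winners' inputs grow and all other inputs stay the same.

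Outside Section 3 we make these **standing assumptions**: $\beta>0$ and $\kappa\in(0,1)$ are fixed, $k=n^{\kappa+o(1)}$, and $d=kp$ satisfies $d/\ln n\to\infty$. Constants may depend on $\beta$ and $\kappa$, and $n$ is large. WHP means with probability $1-o(1)$ over the graph. Note that $\log_\gamma d^*=\sqrt{2\log_\gamma k}$.

A *fixed* stimulus is easy to analyze under these assumptions. The set $A_1$ is independent of the synapses inside $V$, so WHP every neuron has $(1+o(1))d$ synapses from each of $X$ and $A_1$. At step 2 the members of $A_1$ receive $(\gamma+1+o(1))d$ and the others receive $(2+o(1))d$. Hence $A_2=A_1$.

The results of Section 4 use only the following two properties of the graph.

▶ **Lemma 1** (Edge counts). *For every fixed $\eta>0$ there is a constant $C_\eta$ such that WHP:*

*(a) For every $U\subseteq S\cup V$ with $|U|\le k$, at most $C_\eta|U|\ln n/d$ neurons $v\in V$ have $|e(U,v)-p|U||>\eta d$. We call these neurons $\eta$-exceptional for $U$.*

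*(b) For every integer $1\le m<1/p$ and all $U,U'\subseteq V$ of size at most $m$,*
$$e(U,U')\le\frac{4m\ln n}{\ln(1/(mp))}.$$

**Proof.** (a) Fix a nonempty $U$. Neurons are exceptional independently, each with probability at most $e^{-ad}$ for some $a=a(\eta)>0$, by the Chernoff bound. The probability that at least $z$ are exceptional is at most $(ne^{-ad})^z\le e^{-adz/2}$. For $z>C_\eta|U|\ln n/d$ this is at most $n^{-aC_\eta|U|/2}$. There are at most $(2n)^{|U|}$ sets of each size, so a union bound applies when $C_\eta$ is large.

(b) We may assume $|U|=|U'|=m$. Let $x=4\ln n/\ln(1/(mp))$, so that $x\ge4$. Then
$$\Pr(e(U,U')\ge xm)\le(emp/x)^{xm}\le(mp)^{xm}=n^{-4m}.$$
There are at most $n^{2m}$ pairs of sets. ◀

## 3 The Limit of a Projection

Weights grow without bound, so projection has infinitely many states and periodicity is not automatic.

▶ **Theorem 2** (Periodicity). *Take any finite graph, any $\beta>0$ and any stimulus $X$. Suppose that every neuron that fires infinitely often has a synapse from $X$. Then $(A_t)$ is eventually periodic. Moreover, all neurons whose limiting firing frequency lies strictly between 0 and 1 have the same frequency.*

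For a fixed stimulus in the random graph, the hypothesis fails with probability at most $ne^{-kp}$.

**Proof.** Discard the neurons that fire finitely often, and consider only times after they have stopped. Let $f_v(t)$ be the number of times $v$ fires before step $t$. A synapse into $v$ has weight at most $\gamma^{f_v(t)}$, with equality if it comes from $X$. Thus
$$\gamma^{f_v(t)}\le I_t(v)\le2k\gamma^{f_v(t)}.$$
Once $f_u-f_v$ exceeds $\log_\gamma(2k)$, neuron $v$ cannot fire without $u$, and the difference never decreases again. So every difference $f_u-f_v$ is bounded or tends to $\pm\infty$.

Group together the neurons whose differences are bounded. The classes are totally ordered, and at late times members of a higher class have larger inputs. The lowest class $\Phi$ keeps firing, so the higher classes have fewer than $k$ members in total and eventually fire at every step. A constant number of members of $\Phi$ then fire at each step. Their counts have bounded differences, so they share one limiting frequency.

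Consider a synapse $u\to v$ with $v\in\Phi$. Its weight divided by $\gamma^{f_v(t)}$ drops by a factor $\gamma$ whenever $v$ fires and $u$ did not fire at the previous step. Otherwise this ratio is unchanged. It therefore tends to zero or is eventually constant, and in the second case we call the synapse *live*. Call $v$ a *follower* if it has a live synapse from some $u\in\Phi$, and *free* otherwise.

For a follower, eventually $v\in A_t$ implies $u\in A_{t-1}$. Since $f_u-f_v$ is bounded, the converse fails only finitely often. So at late times $v\in A_t$ if and only if $u\in A_{t-1}$.

For a free neuron, $I_t(v)/\gamma^{f_v(t)}$ tends to a limit $h_v\ge1$. Indeed, the contributions to this ratio from $X$ and from the higher classes are eventually constant, and the contribution from $\Phi$ tends to zero. For two free neurons we get
$$\log_\gamma\frac{I_t(u)}{I_t(v)}=g_t+o(1),\qquad g_t=f_u(t)-f_v(t)+\log_\gamma\frac{h_u}{h_v}.$$
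If $u$ fires without $v$ at a late time $t$, then $g_t\ge-1/4$ and $g_{t+1}\ge3/4$. From then on $v$ never fires without $u$. Since $g_t$ is bounded, $u$ fires without $v$ only finitely often. Hence eventually, at each step, either all free neurons fire or none does.

At late times, then, $A_{t-1}$ determines which followers belong to $A_t$, and the equation $|A_t|=k$ determines whether the free neurons do. So $A_t$ is a fixed function of $A_{t-1}$, and there are finitely many caps. ◀

## 4 Bounds for Every Stimulus

We first extend the support bound of [1].

▶ **Theorem 3** (Support and core). *Under the standing assumptions, WHP every stimulus satisfies*
$$\Big|\bigcup_{t\ge1}A_t\Big|\le k+O\Big(\frac{\ln n}{p}\Big),\qquad\Big|\bigcap_{t\ge1}A_t\Big|\ge k-O\Big(\frac{\ln n}{p}\Big).$$

**Proof.** Choose $\eta\in(0,1/2)$ so that $\lambda=(1+2\eta)/(1-2\eta)$ satisfies $\lambda^2<\gamma$. Let $z=3C_{\eta/2}\,k\ln n/d$, which is $O(\ln n/p)$ and $o(k)$. We prove by induction on $T$ that $A_1,\dots,A_T$ have union of size at most $k+z$ and intersection of size at least $k-z$. The case $T=1$ is trivial.

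Let $U$ be the union of $A_1,\dots,A_{T-1}$ minus their intersection, so $|U|\le2z$. Call a neuron *typical* if it is $(\eta/2)$-exceptional for none of $X$, $A_1$, $U$. All but $z$ neurons are typical, and a typical $v$ has $e(U,v)\le\eta d$.

Let $2\le t\le T$, and suppose $v$ fired $f$ times during steps $2,\dots,t-1$. Its synapses from $A_1\setminus U$ have weight $\gamma^f$, and those from $U$ have weight at most $\gamma^f$. Those from $X$ have weight $\gamma^{f+1}$ if $v\in A_1$, and $\gamma^f$ otherwise. For typical $v$ this gives
$$(1-2\eta)\nu_t(v)d\le I_t(v)\le(1+2\eta)\nu_t(v)d,\qquad\nu_t(v)=\begin{cases}(\gamma+1)\gamma^f,&v\in A_1,\\2\gamma^f,&v\notin A_1.\end{cases}$$

Suppose $u,v$ are typical, and $u$ fires without $v$ at a step $t<T$.

- If $t=1$, then $\nu_2(u)/\nu_2(v)=(\gamma+1)/2>\lambda$.
- If $t\ge2$, then $\nu_t(u)/\nu_t(v)\ge1/\lambda$, so $\nu_{t+1}(u)/\nu_{t+1}(v)\ge\gamma/\lambda>\lambda$.

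While the ratio exceeds $\lambda$, neuron $v$ cannot fire without $u$, so the ratio cannot decrease. Hence $v$ does not fire without $u$ at any later step up to $T$.

It follows that the typical parts of $A_1,\dots,A_T$ form a chain under inclusion. Each has between $k-z$ and $k$ elements, which proves both bounds. ◀

In a dense enough brain, the remaining $o(k)$ neurons also come to rest.

▶ **Theorem 4** (Above the threshold). *Under the standing assumptions there is a constant $C$ with the following property. If $d\ge Cd^*$, then WHP, for every stimulus, $A_t$ is constant from step $J+3$ on, where $J=\lceil\sqrt{2\log_\gamma k}\,\rceil$.*

**Proof.** For $t\ge2$ let $N_t=A_t\setminus A_{t-1}$, $O_t=A_{t-1}\setminus A_t$ and $m_t=|N_t|=|O_t|$. By Lemma 1(a), at least $k$ neurons have at least $d/2$ synapses from $X$. So every winner has input at least $d/2$.

Let $u\in O_{t+1}$ and $v\in N_{t+1}$. Then $I_t(u)\ge I_t(v)$ and $I_{t+1}(u)\le I_{t+1}(v)$. For $t\ge2$ we also have
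$$I_{t+1}(u)\ge\gamma I_t(u)-\gamma^te(O_t,u),\qquad I_{t+1}(v)\le I_t(v)+\gamma^te(N_t,v).$$
Together these give
$$\beta d/2\le\gamma^t\big(e(O_t,u)+e(N_t,v)\big).\tag{1}$$
For $t=1$ the same comparison gives $\beta d/2\le e(A_1,v)-e(A_1,u)$.

*The first three steps.* Take $\eta=\beta/(8\gamma^3)$, and pair off $O_{t+1}$ with $N_{t+1}$. For $t=1$, each pair contains a neuron that is $\eta$-exceptional for $A_1$. Hence $m_2\le C_\eta k\ln n/d$.

For $t=2,3$ we have $pm_t=o(d)$. By (1), each pair then contains a neuron that is $\eta$-exceptional for $O_t$ or for $N_t$. Hence $m_{t+1}\le2C_\eta m_t\ln n/d$. Since $d$ exceeds every power of $\ln n$, we obtain $m_4\le k/d^2$.

*The remaining steps.* Suppose, for a contradiction, that $m_t\ge1$ for all $2\le t\le J+4$. Put
$$y_i=\log_\gamma\frac1{p\,m_{i+3}}\qquad(1\le i\le J+1).$$
For $C\ge\gamma$ we have $y_1\ge\log_\gamma d\ge J$. Also $y_i\le\log_\gamma k\le J^2/2$ for all $i$.

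Let $i\le J$ and $t=i+3$, and assume $y_i\ge iJ/4$. Sum (1) over $m'=\min(m_t,m_{t+1})$ disjoint pairs and apply Lemma 1(b) with $m=m_t$. This gives
$$\frac{m'}{m_t}\le\frac{16\gamma^{i+3}\ln n}{\beta d\,y_i\ln\gamma}.$$
We have $\ln n=O(J^2)$ and $d\ge C\gamma^{J-1}$. So for a large enough constant $C$ the right side is at most $\gamma^{-\sigma_i}$, where
$$\sigma_i=J-i+1+\frac1{\ln\gamma}-\log_\gamma\frac Ji.$$
If $i\ge J/2$, the last logarithm is less than $1/\ln\gamma$. If $i<J/2$, it is at most $\log_\gamma J\le J/4$. In both cases $\sigma_i\ge1+(J-i)/2$. In particular $m'<m_t$, so $m'=m_{t+1}$ and
$$y_{i+1}\ge y_i+\sigma_i.$$
The assumption $y_i\ge iJ/4$ holds for $i=1$. It propagates by induction, because
$$y_{i+1}\ge J+\sum_{l=1}^i\Big(1+\frac{J-l}2\Big)\ge\frac{(i+1)J}4.$$
Finally, using $J^J/J!\le e^J$,
$$y_{J+1}\ge J+\sum_{i=1}^J\sigma_i\ge J+\frac{J(J+1)}2>\frac{J^2}2.$$
This is a contradiction. So $A_t=A_{t-1}$ for some $t\le J+4$. ◀

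## 5 Stimuli That Never Settle

We now show that the density required in Theorem 4 cannot be lowered by more than a constant factor.

A *counter machine* is a finite program acting on counters that start at zero. There are three kinds of instruction:

- increment a counter and jump;
- *test* a counter: jump to one place if it is zero, and otherwise decrement it and jump to another;
- halt.

A *move* is an increment, a halt, or one of the two outcomes of a test.

▶ **Theorem 5** (Below the threshold). *Under the standing assumptions, for every counter machine $M$ there is a constant $c=c(M,\beta,\kappa)>0$ with the following property. If $d\le cd^*$, then WHP there are a stimulus and one marker neuron for each move of $M$ such that:*

1. *after $O(\log d)$ steps, the markers fire one at a time, at bounded intervals, in exactly the order in which $M$ makes its moves;*
2. *the projection converges if and only if $M$ halts.*

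*In particular, for some $c=c(\beta,\kappa)>0$, if $d\le cd^*$ then WHP there is a stimulus whose projection is not eventually periodic, and under which some neuron has no limiting firing frequency.*

We build a circuit that runs $M$, surround it with a scaffold that trains it, and then find both in the random graph. In this section constants may also depend on $M$.

### 5.1 The circuit

The *token game* is played on a directed graph $\Gamma$ with $j$ designated *start vertices* of in-degree zero. Initially the start vertices are occupied by tokens, and every edge has count zero. At each step the edges leaving occupied vertices are *offered*. If there are none, the game ends. Otherwise the $j$ offered edges with the highest counts are *taken*. Their counts increase by one, and their heads become the new occupied set.

The game is *clean* if at every step before its end the following hold: at least $j$ edges are offered, their heads are distinct, and every edge taken has a strictly higher count than every offered edge not taken.

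▶ **Lemma 6.** *For every counter machine $M$ and every $\varepsilon>0$ there is a graph $\Gamma$ with a clean token game and one marker vertex for each move of $M$, such that:*

- *the markers are occupied one at a time, at bounded intervals, in the order of the moves of $M$;*
- *the occupied set changes at every step, and the game ends if and only if $M$ halts;*
- *every subgraph of $\Gamma$ with $v$ vertices has at most $(1+\varepsilon)v$ edges.*

**Proof.** *Scores.* Number the moves $1,\dots,q$. In a configuration of $M$, give a move the score 2 if it belongs to the current instruction, and 0 otherwise. If the move is the zero outcome of a test, add $1-2s$, where $s$ is the value of the tested counter. The move that $M$ makes next is then the unique move of highest score.

Making a non-halting move $i$ changes the score vector by a fixed $\delta_i\in\mathbb Z^q$. Let $x^0$ be the initial score vector, $\mathbf 1$ the all-ones vector and $\mathbf 1_i$ the $i$th unit vector. Choose an integer $a$ for which
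$$b_0=x^0+a\mathbf 1\qquad\text{and}\qquad b_i=\delta_i-\mathbf 1_i+a\mathbf 1\quad(i\text{ non-halting})$$
are nonnegative. Let $\ell\ge2$ exceed all their coordinate sums $|b_i|$, and let $j=\ell+q$.

*The graph.* It has three parts.

- For each move $i$ there is a *track* $u_{i,0}\to\dots\to u_{i,\ell}$. The marker of move $i$ is $u_{i,\ell}$.
- There is a *hub* with $j-1$ outgoing *spokes*. Each spoke is a path of $\ell$ edges ending in a sink.
- For each non-halting move $i$, *control path* $i$ begins at $u_{i,\ell}$. Control path 0 begins at a start vertex. The other $j-1$ start vertices are isolated.

We specify the length and side edges of control path $i$ by describing *round* $i$. The round begins with one token at the beginning of this path and the others on sinks. The control token advances at every step until its path ends.

1. Repeat $\ell$ times: in one step a side edge places a token on the hub, and in the next $\ell$ steps $j-1$ tokens run down the spokes.
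2. In each of the next $|b_i|$ steps, one side edge places a token at the beginning of a track. Track $h$ receives $b_i(h)$ of these tokens. We call them *strays*, and they advance along their tracks.
3. The last control vertex has edges to the hub and to every $u_{h,0}$.

At each of these steps, the edges described so far make at most $j$ offers, with distinct heads. Add edges from the current control vertex to new sinks to bring the number to exactly $j$. All offered edges are then taken.

*The contest.* At the next step, the offered edges are the first edges of all spokes, the first edges of all tracks, and one edge for each stray. The strays occupy distinct vertices at positions between $1$ and $|b_i|<\ell$ on their tracks, so all heads are distinct.

Before the contest in each round, the first edge of a spoke gains $\ell$, and the first edge of a track gains less than $\ell$. In a contest the former gains 1 and the latter at most 1. By induction the spokes are strictly ahead at every contest, and they take $j-1$ places.

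The edge offered by a stray has a lower count than the first edge of its track. This is because every token that crossed the offered edge also crossed the first edge, while the stray itself has crossed the first edge only. So the last place goes to the first edge of a track, and all strays disappear.

At the $s$th contest, the counts on the first edges of the tracks equal the score vector before the $s$th move of $M$, plus $sa\mathbf 1$. This holds for $s=1$ by the choice of $b_0$. If it holds for $s$, the unique winner is the track of the correct move $i$. In $\ell-1$ further steps, each with exactly $j$ offers, its token reaches the marker and the spoke tokens reach sinks. If $i$ is a halt, the game ends. Otherwise round $i$ begins, and by the next contest the counts have grown by $\mathbf 1_i+b_i=\delta_i+a\mathbf 1$, as required.

*Sparsity.* Replace every edge by a path of $\rho\ge2$ edges. The first edge of each path takes over the role of the original edge, and the other steps are forced. The game stays clean and runs $\rho$ times slower, and the occupied set changes at every step. A subgraph containing $s$ edges of one such path contains at least $s(\rho-1)/\rho$ of its interior vertices. It remains to take $\rho$ with $\rho/(\rho-1)\le1+\varepsilon$. ◀

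### 5.2 The scaffold

Fix $\Gamma$ from Lemma 6 with $(1+\varepsilon)\kappa<1$, and let $\Delta$ be its largest in-degree. The circuit can run in a brain area only when one of its synapses outweighs the entire input of an ordinary neuron. To reach that weight, its neurons must first be kept firing for about $\log_\gamma d$ steps.

Fix a constant $\theta$ with $\max\{2,\gamma+\frac12\}<\theta<\gamma+1$. Let $T$ be the least integer for which $W=\gamma^{T-2}\ge\theta d$. Set
$$\varphi=\lfloor\Delta W\rfloor+1,\qquad a_h=\lceil2\varphi\gamma^{2-h}\rceil\quad(1\le h\le T).$$
Then $T=\log_\gamma d+O(1)$ and $\theta d<\varphi=O(d)$. Fix a constant integer $r\ge2$ with $\gamma^{r-1}\theta d>\varphi$.

The scaffold is a graph $H\supseteq\Gamma$. Its vertices are partitioned into *layers* $L_1,\dots,L_{T+1}$, *relays* $R_1,\dots,R_r$ and *fillers* $F$. Layer $L_1$ will switch on all later layers, which then go out one at a time. The relays and fillers will take the places they vacate in the cap.

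A *private input* of $y$ is a vertex outside $\Gamma$ whose only outgoing edge goes to $y$. We require the following.

- $L_{T+1}$ is the set of start vertices, and the rest of $\Gamma$ lies in $L_T$.
- For all $h<i$, each vertex of $L_i$ has $a_h$ private inputs in $L_h$.
- For $i\ge2$, each vertex of $R_i$ has $2\varphi$ private inputs in $R_{i-1}$.
- Each filler has $\varphi$ private inputs in $R_r$.

The only edges are these and the edges of $\Gamma$. Layers and relays may be padded with vertices that have no outgoing edge. The sizes must satisfy
$$|L_1|=|R_2|+\sum_{i\ge2}|L_i|,\qquad|L_{i-1}|=|R_i|\ \ (3\le i\le r),\qquad|F|=\sum_{i=r}^T|L_i|.\tag{2}$$

To achieve this, first build $L_T,\dots,L_r$ without padding, and then $F$. Next, for $i=r,\dots,2$, create the required vertices of $R_i$ and $L_{i-1}$, and pad one of the two to satisfy its equation. Finally build $R_1$.

After $F$ is built there are at most $2|\Gamma|\prod_{h=r}^T(1+a_h)$ vertices, and $1+a_h=O(\gamma^{T-h})$. Each of the remaining $r$ stages multiplies the size by $O(d)$. Therefore
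$$\log_\gamma(d^5|H|)\le T^2/2+O(T)\le\tfrac12\big(\log_\gamma d+O(1)\big)^2.$$
Recall that $\log_\gamma d^*=\sqrt{2\log_\gamma k}$. So for a small enough constant $c$, the condition $d\le cd^*$ gives
$$|H|\le k/d^5,\qquad p|H|\le d^{-4}.\tag{3}$$
We assume this condition from now on. It also gives $p=n^{-\kappa+o(1)}$. All in-degrees in $H$ are $O(d)$.

### 5.3 Choosing the stimulus

▶ **Lemma 7.** *WHP there are an induced copy of $H$ in $V$, a stimulus $X$ and a set $Q\subseteq V\setminus H$ such that:*

*(i) $e(X,y)$ equals $\lceil(1+\frac1{2\gamma})d\rceil$ on $L_1$, equals $2\varphi$ on $R_1$, and is zero on the rest of $H$;*

*(ii) $A_1=Q\cup L_1\cup R_1$, and there is no synapse from $Q$ to $H$;*

*(iii) uniformly over $v\in V\setminus H$, we have $e(H,v)=o(d)$, $e(Q,v)=(1+o(1))d$ and $e(X,v)\le(1+o(1))d$; and $e(X,v)=(1+o(1))d$ uniformly over $v\in Q$.*

**Proof.** WHP $V$ contains an induced copy of $\Gamma$. Indeed, a subgraph with $v'\ge1$ vertices and $e'$ edges has $n^{v'}p^{e'}\ge(np^{1+\varepsilon})^{v'}\to\infty$. In the second moment of the number of induced copies, disjoint placements are independent. Placements overlapping in such a subgraph contribute an $O(n^{-v'}p^{-e'})=o(1)$ fraction of the squared mean. Chebyshev's inequality applies.

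Call a probability *negligible* if it is $n^{-\omega(1)}$. Fix any placement of the vertices of $\Gamma$ in $V$. We complete it to $H,X,Q$, with negligible failure probability, without examining pairs inside the placement. A union bound over the at most $n^{|\Gamma|}$ placements then proves the lemma. Each estimate below fails with negligible probability, by the Chernoff bound or by the bound $\Pr(\mathrm{Bin}(N,p)\ge s)\le(Np)^s$ for integer $s$.

*Step 1: place $H$.* Split the remaining neurons of $V$ into halves $V'$ and $V''$. Order $H$ with $\Gamma$ first and with every private input after its target. Whenever a vertex is placed, expose the pairs between it and all unused neurons, in both directions. Place the vertices outside $\Gamma$ as follows.

- A vertex with no outgoing edge goes to the first unused neuron of $V'$ that is adjacent to no placed vertex.
- A private input of $y$ goes to the first unused neuron of $V''$ whose only adjacency with placed vertices is a synapse to $y$.

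To analyze this, give each neuron $v\in V'\cup V''$ a column of $2|H|$ independent Bernoulli($p$) bits, one for each direction and each vertex of $H$. Read the bits as the pairs are exposed. By (3), at least $n/4$ columns in $V'$ are zero. For each $y$, at least $np/4$ columns in $V''$ have their only 1 in position "$v\to y$", and such a neuron can be used only as a private input of $y$. Since $n/4>|H|$ and $np/d\to\infty$, the procedure never gets stuck.

Every column sum is at most $\ln n$, so $e(H,v)=o(d)$ for $v\notin H$. Let $B$ be the set of neurons of $V\setminus H$ with a synapse into $H$. Counting the 1s in the table gives $|B|\le2np|H|$. No pair inside $V\setminus H$, and no pair leaving $S$, has been exposed.

*Step 2: choose a slightly oversized stimulus.* Expose the pairs from $S$ to $H$. Each $y\in H$ is the only target in $H$ of at least $np/2$ sensory neurons. At least $n/2$ sensory neurons are *neutral*, meaning that they have no target in $H$.

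From neurons of the first kind, choose a set $X_1$ that produces the inputs in (i). Its size is $O(d|H|)=O(k/d^4)$. Add neutral neurons to obtain a set $X_0$ of size $k+m$, where $m=\lceil k/d^2\rceil$.

Expose the pairs from $X_0$ to $V\setminus H$. Every $v\notin H$ has $e(X_0,v)=(1+o(1))d$ and $e(X_1,v)\le\ln n$. Let $Z\sim\mathrm{Bin}(k+m,p)$, and let $\tau$ be the largest integer with $\Pr(Z\ge\tau)\ge3k/n$. Then $\tau=(1+o(1))d$, so $\Pr(Z=\tau+1)/\Pr(Z=\tau)\to1$. Consequently
$$3k/n\le\Pr(Z\ge\tau)\le3\Pr(Z>\tau)\le9k/n.$$

Let $Y=\{v\in V\setminus H:e(X_0,v)\ge\tau\}$. Neurons belong to $Y$ independently of each other and of $B$. So
$$|Y|\ge2k,\qquad|Y\cap B|\le40d|H|.$$
Fix $x\in X_0$. By symmetry, the probability that $x\to v$ is a synapse and $v\in Y$ equals $\mathsf E[Z\,\mathbf 1_{Z\ge\tau}]/(k+m)\le10d/n$. These events are independent over $v$. Hence each $x\in X_0$ has at most $20d$ targets in $Y$.

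*Step 3: prune.* Delete from $X_0$ every neutral neuron with a synapse into $Y\cap B$. By (3) there are at most $2d\cdot40d|H|\le m$ of them. Delete further neutral neurons until exactly $k$ neurons remain, and call this set $X$. Property (i) holds, and every neuron of $B$ now has fewer than $\tau$ synapses from $X$.

At least $2k-20dm\ge k$ members of $Y$ have lost no input. So every neuron of $A_1$ has input at least $\tau$, and $A_1$ avoids both $B$ and $H\setminus(L_1\cup R_1)$. The neurons of $L_1\cup R_1$ number fewer than $k$ and have larger inputs than all others, so they belong to $A_1$. With $Q=A_1\setminus H$, this proves (ii) and the claims about $X$ in (iii).

*Step 4: expose the pairs inside $V\setminus H$.* The set $Q$ was chosen without examining these pairs, and $|Q|=(1-o(1))k$. Thus $e(Q,v)=(1+o(1))d$ for every $v\in V\setminus H$. ◀

### 5.4 Running the projection

**Proof of Theorem 5.** Take $H,X,Q$ from Lemma 7. The rest of the argument is deterministic.

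Call $L_1\cup(V\setminus(H\cup Q))$ the *background*. As long as no background neuron has fired after step 1, the neurons of $L_1$ receive $(\gamma+\frac12+o(1))d$, and the other background neurons receive at most $(2+o(1))d$. Both amounts are less than $\theta d$.

*Training.* We claim that, for $2\le t\le T+1$,
$$A_t=Q\ \cup\ \bigcup_{i\ge t}L_i\ \cup\bigcup_{i\le\min(t,r)}R_i\ \cup\ F_t.\tag{4}$$
Here the sets $F_t\subseteq F$ increase with $t$, are empty for $t\le r$, and otherwise have size $\sum_{i=r}^{t-1}|L_i|$. By (2), the right side of (4) has exactly $k$ elements.

Assume the claim for earlier steps, with $A_1$ given by Lemma 7. The inputs at step $t$ are as follows.

- A neuron of $Q$ receives at least $\gamma^{t-2}(\gamma+1-o(1))d>\gamma^{t-2}\theta d$ from $X\cup Q$. This exceeds $\varphi$ if $t>r$.
- A neuron of $L_i$ with $i\ge t$ has $a_{t-1}$ active synapses from $L_{t-1}$. Each was strengthened at steps $3,\dots,t-1$, so together they deliver at least $a_{t-1}\gamma^{t-3}\ge2\varphi$.
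- A neuron of $L_i$ with $2\le i<t$ has no active private input. Its input is zero, unless it belongs to $\Gamma$ and $t=T+1$. In that case its input is at most $\Delta W<\varphi$, because the synapses of $\Gamma$ were strengthened exactly at steps $3,\dots,T$.
- A neuron of $R_i$ receives at least $2\varphi$ if $i\le t$, and zero otherwise.
- A filler receives zero if $t\le r$. If $t>r$, it receives exactly $\varphi$ if it has not yet fired, and at least $\gamma\varphi$ if it has.

For $t\le r$, the neurons in (4) are exactly those with input above $\theta d$. For $t>r$, the neurons with input above $\varphi$ are those in (4) with $F_{t-1}$ in place of $F_t$. The remaining $|L_{t-1}|$ places go to new fillers, of which there are enough by (2). This proves the claim.

*Release.* At step $T+1$ the cap consists of the $j$ start vertices and the set $P=Q\cup F\cup\bigcup_iR_i$. Start vertices have no incoming edges in $\Gamma$, so every synapse of $\Gamma$ still has weight $W$ after this step.

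We show by induction that $A_{T+1+s}$ consists of $P$ and the vertices occupied after $s$ steps of the token game, for as long as the game lasts. We also maintain that each edge of $\Gamma$ has weight $W\gamma^{\text{count}}$.

At step $T+1+s$, each neuron of $P$ receives at least $\gamma^s\varphi$ from $X\cup P$. The head of an offered edge receives exactly the weight of that edge, since heads are distinct. This weight is at least $W\ge\theta d$ and at most $W\gamma^{s-1}<\gamma^s\varphi$. Every other neuron receives less than $\theta d$. So $P$ fires, and the other $j$ places go to the heads of the offered edges with the highest counts. Exactly those edges of $\Gamma$ are strengthened, which completes the induction.

Lemma 6 now gives statement 1. It also shows that the projection does not converge if $M$ runs forever.

*Halting.* If $M$ halts, let $t$ be the step at which no edge is offered. The $j$ free places go to background neurons, each with input at least $(1-o(1))d$ by Lemma 7(iii). Let $u$ be one of them, and let $v\notin A_t$.

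At most $j$ of the input of $u$ came from $\Gamma$, so $I_{t+1}(u)\ge\gamma(I_t(u)-j)$. The synapses leaving the $j$ newcomers have weight at most $\gamma$, so
$$I_{t+1}(v)\le I_t(v)+\gamma j\le I_t(u)+\gamma j.$$
Since $\beta I_t(u)>2\gamma j$, neuron $u$ stays ahead of $v$. So does every neuron of $P$, whose input is at least $\gamma\varphi>\theta d+\gamma j$. Hence $A_{t+1}=A_t$, which proves statement 2.

*An aperiodic example.* Let $M$ set a counter to 1 and then alternate forever between two phases. In the first phase it empties this counter into a second one, adding two for each unit removed. In the second phase it moves the contents back.

The $s$th phase of each kind lasts $\Theta(2^s)$ steps of the projection, which is a constant fraction of the time elapsed. The marker of a move in the first loop fires $\Theta(2^s)$ times in the first phase and never in the second. Its running frequency is therefore bounded away from zero at the end of each first phase, and falls by a constant factor during each second phase. So it has no limit, and $(A_t)$ is not eventually periodic. ◀

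## 6 Discussion and open questions

The two high plasticity guarantees of [1] behave differently when the stimulus may depend on the graph. Under our standing assumptions the support bound always survives, while convergence requires $kp$ to be at least of order $d^*$. Theorem 2 shows that any aperiodic example must, like ours, keep firing some neuron that the stimulus does not reach.

These results are asymptotic. At $\beta=0.1$ and $k=10^4$ the value of $d^*$ is less than 4, so Theorem 5 limits what can be proved about the model and makes no prediction at those sizes. Our counters also rely on unbounded weights. Several questions remain.

1. **The constant.** Is there a single constant multiple of $d^*$ at which convergence for all stimuli sets in?
2. **Vanishing plasticity.** Where is the threshold when $\beta\to0$ with $n$? Since $d^*$ increases with $\beta$, weaker plasticity helps at first, although the support bound must eventually fail.
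3. **Homeostasis.** Which normalization rules restore convergence for every stimulus throughout the range $kp\gg\ln n$?
4. **Periods.** For a fixed stimulus at low plasticity, how long is the period guaranteed by Theorem 2?
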